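# Predictability and the compatibility of consistency with diligence

Claude

*Autonomous unpublished manuscript*

**Abstract** Kummerfeld and Danks (2014) showed that, for independent data and a nontrivial framework, no estimator is both consistent and diligent. We ask how far this impossibility extends to stationary ergodic time series. Call a process *predictable* if its infinite past determines its next value. For every framework of predictable processes, we construct an estimator that is consistent (in probability) and recovers from each model change with probability tending to one, uniformly in the amount of earlier data. If the new process is not periodic, recovery is uniform over all fixed earlier records. These results hold even when no finite sample excludes any model. For frameworks of two or more nonconstant Gaussian processes, the boundary is exact: the two virtues are compatible if and only if every model has a divergent Szegő integral. Two lower bounds show that the estimator's limiting error probability on periodic processes is optimal up to a factor of four, and that its consistency cannot be extended to all Gaussian moving averages without losing diligence.

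## 1 Introduction

It is natural to think that a method of inquiry must become harder to move as its evidence accumulates. A method that converges in a stable world has to discount runs of unusual data, and a change in the world begins as just such a run. Kummerfeld and Danks (2014) made this thought precise. They call an estimator *diligent* if, for each change of model, a fixed amount of new data gives it a chance of approximating the new model, and that chance stays bounded away from zero however much old data it has seen. They prove that consistent estimators are never diligent in a *nontrivial* framework, one in which some model is absolutely continuous with respect to another. They conjecture that the tension is essentially universal, and they confine the exceptions to frameworks in which some data would guarantee that a change has occurred (their footnotes 20 and 21).

Their argument applies to independent observations, whereas their motivating cases, from fisheries and macroeconomics, are time series. We show that dependence changes the answer. There are large nonparametric frameworks whose models are mutually absolutely continuous at every finite sample size, and yet an estimator can have both virtues. It can even have a much stronger form of diligence. After an *arbitrary* fixed record, including one designed to mislead it, the estimator finds the new model with high probability within a time that does not depend on the record.

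We first isolate the relevant property of models (Sect. 2) and describe some frameworks that have it (Sect. 3). We then review earlier work (Sect. 4), describe the estimator (Sect. 5), and state its guarantees and limits (Sect. 5.1). The proofs are in the appendices.

## 2 Dependence and predictability in models

By a *model* we mean the law of a real-valued stationary ergodic process $(X_t)_{t\in\mathbb Z}$. A *framework* is a set of models. A model is *predictable* if $X_0$ is almost surely a Borel function of $(X_{-1},X_{-2},\ldots)$.[^1]

Kummerfeld and Danks mention noiseless deterministic systems as an exception to their theorem, on the ground that data can conclusively reveal a change in such systems. Predictability supplies no conclusive data. The determining function is unknown and may involve infinitely many past values. After any finite history, every continuation may remain possible.

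Periodic models need separate attention. Let $\alpha_m(Q)$ be the largest probability that $Q$ gives to a single string of length $m$, and let $\alpha(Q)=\lim_m\alpha_m(Q)$. Then $\alpha(Q)=1/p$ if $Q$ repeats a fixed cycle of least period $p$ from a random phase. For every other model, $\alpha(Q)=0$.[^2]

[^1]: Prediction theorists call these processes *deterministic*. We avoid that word because it suggests a known law with a finite state.

[^2]: If $\alpha(Q)>0$, the strings of probability at least $\alpha(Q)$ form an infinite, finitely branching tree, so some one-sided sequence has positive probability. Poincaré recurrence makes that sequence periodic, and ergodicity puts all the mass on its orbit.

## 3 Predictable frameworks in time series analysis

### 3.1 Gaussian processes

By a *Gaussian model* we mean a stationary ergodic Gaussian process with positive variance. Its spectral measure has no atoms (Cornfeld et al. 1982, Ch. 14), so its covariance matrices are nonsingular. Every finite sample therefore has an everywhere positive density, and no finite sample excludes any Gaussian model.

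Let $f_P$ be the density of the absolutely continuous part of the spectral measure of $P$. The Kolmogorov–Szegő formula (Doob 1953, Ch. XII) says that the variance of $X_0$ given its past is

$$2\pi\exp\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\log f_P(\lambda)\,d\lambda\Big).$$

Thus $P$ is predictable exactly when the *Szegő integral* $\int\log f_P$ equals $-\infty$.

Kummerfeld and Danks illustrate diligence with the estimation of a Normal mean. Consider the same task when the errors have spectral density $\exp(-|\sin(\lambda/2)|^{-\beta})$, for a fixed $\beta>0$. The correlations decay faster than every power of the lag, whatever $\beta$ is. Nevertheless, Theorem 2 below shows that the two virtues are incompatible when $\beta<1$ and compatible when $\beta\ge1$.

### 3.2 Processes with finitely many values

On a finite alphabet, a model is predictable exactly when its entropy rate is zero. The ergodic zero-entropy laws that give every string positive probability form a comeager set of stationary laws in the weak topology (Sigmund 1970). The framework consisting of all of them is thus topologically generic, and any two of its members are mutually absolutely continuous at every sample size. Theorem 1 applies to this whole framework.

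## 4 Existing accounts of recovery from change

Sequential change detection balances delay against false alarms (Lorden 1971). Recent work characterizes detectability for independent data (Ramdas 2026) and gives optimal delays when both laws are unknown (Saha and Ramdas 2026). With global false-alarm control, the latter delay bounds grow logarithmically with the time of the change. For general stationary ergodic data, Ryabko and Ryabko (2010) locate a change that is known to exist, provided that both segments are proportional to the whole sample (see also Ryabko 2019).

It is also classical that band-limited Gaussian noise can permit error-free detection (Slepian 1958; Selin 1961). So it is no surprise that a departure from one *known* predictable law can be noticed. Our difficulty is that the law is unknown, can be learned only at an unknown rate, and must be relearned from a record of unknown reliability.

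Methods for tracking the best expert do tolerate arbitrary earlier records (Littlestone and Warmuth 1994; Daniely et al. 2015). They bound cumulative loss over intervals, however, and such a bound allows the earlier record to place an error at the one time we care about. Diligence concerns that time. We know of no earlier result giving recovery at a specified time, uniformly in the earlier record, for the class of nonperiodic predictable processes.

## 5 A general response

Our estimator applies an ordinary consistent method to a window of recent data. The problem is to choose the window. It must become long, but after a change it must contain only new data.

We start from the universal forecasts of Ornstein (1978), as extended by Algoet (1992) and Morvai et al. (1996). On a predictable process, these become accurate as they read further back. One might simply restart the window whenever a forecast fails. But a forecaster confined to the window may fail again before it has enough data to improve, and a forecaster who reads beyond the window can be misled by old data. We use one forecaster of each kind:

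1. *Build.* The first forecaster has a counter recording its run of successes. The longer the run, the more reliability we demand. The forecaster reads back as far as it needs to supply that reliability.
2. *Sustain.* The second forecaster reads only the current window. It has its own counter, which falls when it makes a large error.
3. *Estimate.* The window length is half of the larger counter.

A real change lowers both counters and so clears the window. Well after the change, the first forecaster reads only new data while its run is short, and so it can build a long run. Once the run is long, old data may cause it to fail. By then, however, it has given the second forecaster a long clean window, and the second forecaster sustains that window while the first rebuilds.

The first step needs forecasts with prescribed error probabilities, although we have no rate of convergence. We obtain them by randomizing, and we remove the randomness at the end by taking a median.

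### 5.1 Diligence together with consistency

Write $x_i^j=(x_i,\ldots,x_j)$, and write $M[u,y]$ for the output of $M$ on the string $u$ followed by $y$. The distance $D$ between models and the formal versions of the virtues are given in Appendix 1. Consistency means convergence in probability, as in the formal definition of Kummerfeld and Danks.

**Theorem 1** *Every framework $\mathbf F$ of predictable models has a nonrandomized estimator $M$ with the following properties. Here $Q\in\mathbf F$ and $\delta>0$ are arbitrary, and $Y$ has law $Q$.*

*(a) $M$ is consistent.*

*(b) If $X$ has law $P\in\mathbf F\setminus\{Q\}$, then for every joint law of $X$ and $Y$,*

$$\lim_{m\to\infty}\Pr\big(D(M[X_{-n+1}^0,Y_1^m],Q)\ge\delta\ \text{ for some } n\ge0\big)=0.$$

*In particular, $M$ is diligent.*

*(c) With $u$ ranging over all fixed finite strings,*

$$\limsup_{m\to\infty}\ \sup_u\ \Pr\big(D(M[u,Y_1^m],Q)\ge\delta\big)\le4\alpha(Q).$$

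The bound in (c) is zero unless $Q$ is periodic. It covers any number of earlier changes among arbitrary processes, provided that the last segment is independent of what preceded it. Part (b) covers a single change, and it allows both periodic models and dependence across the change.

For Gaussian frameworks, predictability is also necessary.

**Theorem 2** *For a framework $\mathbf F$ of at least two Gaussian models, the following are equivalent.*

*(i) Some estimator is consistent and diligent.*

*(ii) $\int\log f_P=-\infty$ for every $P\in\mathbf F$.*

*(iii) Some estimator is consistent, is uniformly diligent, and satisfies $\sup_u\Pr(D(M[u,Y_1^m],Q)\ge\delta)\to0$ for every $Q\in\mathbf F$ and $\delta>0$.*

Finally, two lower bounds limit any improvement of Theorem 1.

**Theorem 3** *(a) Let $P\ne Q$ be models such that every string of positive $Q$-probability has positive $P$-probability. If $M$ is consistent at $P$ and $0<\delta\le D(P,Q)/2$, then for every $m$,*

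$$\sup_u\Pr\big(D(M[u,Y_1^m],Q)\ge\delta\big)\ge\alpha_m(Q)\ge\alpha(Q).$$

*(b) Fix a Gaussian model $Q$. No estimator is both consistent at every Gaussian moving average of finite order and diligent for the change from $P$ to $Q$ for every predictable Gaussian model $P\ne Q$.*

For each periodic $Q$, Sect. 3.2 supplies a predictable $P$ to which part (a) applies. So Theorem 1(c) is optimal up to the factor 4 on the framework of all predictable models. Part (b) shows that an inquirer cannot be consistent at all Gaussian models and also diligent whenever the world happens to be predictable.

## 6 Conclusion

For time series, absolute continuity of finite samples does not force a choice between consistency and diligence. In Gaussian frameworks, the choice is forced exactly when some model leaves the next observation uncertain given the entire past. When the models leave no such uncertainty and are not periodic, an estimator can converge and still outgrow any fixed record in a time independent of that record.

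These are results about what is possible in principle. The recovery time depends on the models, and we claim neither computational efficiency nor almost sure convergence. Moreover, adding any amount of independent white Gaussian noise to one model in a Gaussian framework restores the impossibility.

## Appendix 1: Notation

Fix Borel functions $g_i:\mathbb R^{d_i}\to[0,1]$, $i\ge1$, whose expectations distinguish stationary laws. Indicators of rational boxes will do. We use the distributional distance (see Ryabko 2019)

$$D(P,Q)=\sum_i2^{-i}\,|E_Pg_i-E_Qg_i|.$$

An *estimator* is a Borel map from finite strings to the framework.

**Definition** $M$ is *consistent at* $P$ if $D(M[X_1^n],P)\to0$ in probability when $X$ has law $P$. It is *consistent* if this holds throughout the framework.

**Definition** (after Kummerfeld and Danks) $M$ is *diligent for the change from $P$ to $Q$* if, for independent $X$ and $Y$ with these laws,

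$$\forall\delta>0\ \exists\epsilon>0\ \exists m\ \forall n\quad\Pr\big(D(M[X_1^n,Y_1^m],Q)<\delta\big)>\epsilon.$$

It is *diligent* if this holds for all distinct $P,Q$ in the framework. It is *uniformly diligent* if one $m$ serves for all $P,Q,\delta$.

We need two standard tools. The first is a base estimator. Let $R_1,R_2,\ldots$ be a $D$-dense sequence in $\mathbf F$. For a string $x$ of length $j$, define $\hat D(x,R)$ by replacing $E_Pg_i$ in $D(P,R)$ with the empirical average of $g_i$ along $x$ (zero if $j<d_i$). Let $M_0[x]$ be the first $R_l$ that comes within $1/(j+1)$ of $\inf_l\hat D(x,R_l)$. For $Q\in\mathbf F$ we have $D(M_0[x],Q)\le2\hat D(x,Q)+1/(j+1)$, so the ergodic theorem gives

$$D(M_0[Y_{-j+1}^0],Q)\to0\quad\text{a.s. as }j\to\infty.\tag{1}$$

The second is Theorem 1 of Morvai et al. (1996). It provides measurable maps from $\mathbb R^\ell$ to probability laws on $\mathbb R$ with the following property. For every model, their values at $Y_{-\ell}^{-1}$ almost surely converge weakly to the conditional law of $Y_0$ given the infinite past. Let $\pi_\ell$ be the lower median of the $\ell$th estimate, with $\pi_0=0$. The error of the *forecast of index $\ell$* at time $t$ is

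$$e_\ell(t)=\min\{1,\ |x_t-\pi_\ell(x_{t-\ell}^{t-1})|\}.$$

Under a predictable model the conditional law is a point mass at the next value. Hence, for every $t$,

$$e_\ell(t)\to0\quad\text{a.s. as }\ell\to\infty.\tag{2}$$

## Appendix 2: Lemma: predictability ⇒ forecasts of prescribed reliability

Call $h(t)$ *local* if it is a fixed Borel function of finitely many of $x_{t-1},x_{t-2},\ldots$. The next proof borrows the quadratic potential of Blackwell (1956) and the use of continuous weights in calibration (Kakade and Foster 2008).

**Lemma 1** *For each $k\ge0$ there are local functions $h_{k,\ell}\ge0$, $\ell\ge k$, with $\sum_\ell h_{k,\ell}\le1$ everywhere, such that under every predictable model*

$$\sum_\ell h_{k,\ell}(t)=1\ \text{ a.s.},\qquad E\sum_\ell h_{k,\ell}(t)\,\mathbf 1\Big\{e_\ell(t)>\frac1{k+1}\Big\}\le2^{-k-3}.$$

*Proof* Fix $k$ and drop it from the subscripts. Let $I_\ell(t)$ be the displayed indicator. Put $\eta=2^{-k-4}$ and $\gamma_\ell=2^{-\ell}\eta/6$, and choose $N_\ell$ with $(1-\gamma_\ell)^{N_\ell}\le\gamma_\ell$. Starting from $r_k=1$, define for $\ell\ge k$

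$$\xi_\ell=r_\ell(\eta-I_\ell),\qquad z_\ell(t)=\gamma_\ell\sum_{j=1}^{N_\ell}(1-\gamma_\ell)^{j-1}\xi_\ell(t-j),$$

$$h_\ell=r_\ell z_\ell^+,\qquad r_{\ell+1}=r_\ell-h_\ell,$$

where $z^+=\max\{z,0\}$. By induction, $r_\ell$, $z_\ell$ and $h_\ell$ are local, and

$$0\le r_\ell\le1,\qquad|\xi_\ell|\le1,\qquad|z_\ell|\le1-(1-\gamma_\ell)^{N_\ell}.$$

Also $\sum_\ell h_\ell=1-\lim_\ell r_\ell\le1$.

Fix $\ell$ and omit it for the moment. The increment $\Delta=z(t+1)-z(t)$ is

$$\Delta=\gamma\big(\xi(t)-z(t)\big)-\gamma(1-\gamma)^N\xi(t-N),$$

so $|\Delta|\le2\gamma$. The function $\Phi(z)=(z^+)^2/2$ has the 1-Lipschitz derivative $z^+$. Stationarity gives $E\Phi(z(t+1))=E\Phi(z(t))$, and therefore $|E[z^+(t)\Delta]|\le E\Delta^2/2\le2\gamma^2$. It follows that $|E[z^+(\xi-z)]|\le3\gamma$. Since $z^+\xi=h(\eta-I)$ and $z^+z=(z^+)^2$, we obtain

$$E[h_\ell I_\ell]+E[(z_\ell^+)^2]\le\eta\,Eh_\ell+3\gamma_\ell.$$

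The right sides sum to at most $2\eta=2^{-k-3}$. This proves the error bound, and it also shows that $Ez_\ell^+\to0$.

Finally, $Ez_\ell=c_\ell E\xi_\ell$ with $c_\ell\in[1/2,1]$, so $E\xi_\ell\le2Ez_\ell^+$. Hence $\eta\,Er_\ell\le EI_\ell+2Ez_\ell^+$, which tends to zero by (2). The decreasing sequence $r_\ell$ thus tends to zero almost surely. □

## Appendix 3: Construction: predictability ⇒ consistency and diligence

Let $(U_t)_{t\in\mathbb Z}$ be independent uniform variables on $(0,1)$, independent of the data. To evaluate local functions on a finite record, pad it on the left with zeros. Put

$$L_k(t)=\min\Big\{\ell\ge k:\ \sum_{j=k}^{\ell}h_{k,j}(t)\ge U_t\Big\},\qquad\min\emptyset=\infty.$$

The counters $a,b$ and the window $v$ are zero before the first observation. At time $t$, let $n_t$ be the number of earlier observations, let $k=a_{t-1}$, and let $\ell=\min\{L_k(t),n_t\}$. The *first forecast* has index $\ell$, and the *second forecast* has index $v_{t-1}$. With $1/0=\infty$, set

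$$a_t=\begin{cases}k+1&\text{if }e_\ell(t)\le1/(k+1),\\0&\text{otherwise,}\end{cases}$$

$$b_t=\min\big\{b_{t-1}+1,\ \lfloor1/e_{v_{t-1}}(t)\rfloor\big\},\qquad v_t=\big\lfloor\max\{a_t,b_t\}/2\big\rfloor.$$

Three facts follow directly from the definitions.

- A counter rises by at most one per step.
- A counter is at most $1/e$ just after its forecast makes an error $e$.
- The first index lies in $[a_{t-1},n_t]$, and the second lies in $[\lfloor b_{t-1}/2\rfloor,n_t]$.

For a string $x$, let $w(x)$ be the lower median, over $U$, of the final value of $v$. This is a nonrandom Borel function of $x$. **The estimator $M$ applies $M_0$ to the last $w(x)$ entries of $x$.**

From now on the record is $[u,Y_1^m]$, where $Y$ has a predictable law $Q$ and the prefix $u$ ends at time 0. Say that the counters are *reset at $K$* if $\max\{a_K,b_K\}\le2K$. In that case,

$$v_t\le t\quad\text{for all }t\ge K.\tag{3}$$

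**Lemma 2** *Fix integers $K,W\ge1$ and $\epsilon>0$. For all large $m$ there is an event $G_m$, determined by $(Y,U)$ and of probability at least $1-\epsilon$, on which $W\le v_m\le m$ for every prefix whose counters are reset at $K$.*

*Proof* A star marks a quantity computed from the whole two-sided sequence $Y$ rather than from the actual record. Call time $s$ *safe* if, for all $k\ge0$ and $1\le i\le k+1$, the index $\ell=L_k^*(s+i)$ is finite and $e_\ell^*(s+i)\le1/(k+1)$.

Given $Y$, the index $L^*_k(t)$ equals $\ell$ with probability $h^*_{k,\ell}(t)$. By Lemma 1, the probability that $s$ is not safe is at most $\sum_k(k+1)2^{-k-3}=1/2$. The process $(Y,U)$ is ergodic, being the product of an ergodic process and an i.i.d. process. So almost surely there are safe times arbitrarily far in the past.

We now choose integers so that each of four events has probability at least $1-\epsilon/4$. By stationarity, the choices do not depend on $m$.

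**(G1)** Choose $J\ge2W$ for the event that some $s\in[m-J,m-2W]$ is safe.

**(G2)** Using (2), choose successively $2W=B_0\le B_1\le\cdots\le B_J=B$ for the event that

$$e_\ell^*(m-j+1)\le1/B_{j-1}\quad\text{whenever }1\le j\le J\text{ and }\ell\ge\lfloor B_j/2\rfloor.$$

**(G3)** Using (2) again, choose $A>B$ for the event that

$$e_\ell^*(t)\le1/B\quad\text{whenever }m-J-B\le t\le m\text{ and }\ell\ge\lfloor(A-B)/2\rfloor.$$

**(G4)** The last event is that, for all $k<A$ and $t\in[m-J,m]$, we have $L_k^*(t)\le t-1$, and the functions $h_{k,j}(t)$ with $j\le L_k^*(t)$ read only positive times. This event involves a fixed number of look-back lengths. Each is almost surely finite and has a law that does not depend on $t$. So its probability exceeds $1-\epsilon/4$ for large $m$.

Let $G_m$ be the intersection of these events, and take $m>J+B+K$. Suppose that $G_m$ holds and that the counters are reset at $K$. By (3), $v_m\le m$, and at every $t\ge m-J-B$ the second forecast reads only $Y_1^{t-1}$. Its error therefore equals the starred error of the same index. There are two cases.

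*Case 1: $a_t<A$ for all $t\in[m-J,m-1]$.* Take $s$ from (G1). We show by induction that $a_{s+i}\ge i$ for $0\le i\le m-s$. Suppose that $k=a_{s+i-1}\ge i-1$. Since $k<A$, (G4) shows that the first forecast at time $s+i$ has index $L_k^*(s+i)$ and makes the starred error. Since $s$ is safe and $i\le k+1$, we get $a_{s+i}=k+1\ge i$. Thus $a_m\ge m-s\ge2W$.

*Case 2: $a_\tau\ge A$ for some $\tau\in[m-J,m-1]$.* Then $a_t\ge A-B$, and so $v_t\ge\lfloor(A-B)/2\rfloor$, throughout $[\tau-B,\tau]$. By (G3), $b_t\ge\min\{b_{t-1}+1,B\}$ for $\tau-B<t\le\tau$. Hence $b_\tau\ge B\ge B_{m-\tau}$. Whenever $1\le j\le J$ and $b_{m-j}\ge B_j$, we have $v_{m-j}\ge\lfloor B_j/2\rfloor$, and (G2) gives $b_{m-j+1}\ge B_{j-1}$. Iterating from $j=m-\tau$ yields $b_m\ge2W$.

In both cases $v_m\ge W$. □

**Lemma 3** *(a) Let $X$ have a predictable law $P\ne Q$, under any joint law with $Y$. Almost surely, for all large $K$, the counters are reset at $K$ for all the prefixes $X_{-n+1}^0$ simultaneously.*

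*(b) $\limsup_{K\to\infty}\sup_u\Pr(\text{the counters are not reset at }K)\le2\alpha(Q)$.*

*Proof* (a) Some $g_i$ has different limiting averages along $X$ and $Y$. So $T=\min\{t\ge1:X_t\ne Y_t\}$ is almost surely finite. Put $d=\min\{1,|X_T-Y_T|\}$. By (2), there is almost surely an integer $\Lambda\ge1$ such that

$$|\pi_\ell(X_{T-\ell}^{T-1})-X_T|\le d/2\quad\text{for all }\ell\ge\Lambda.$$

For every $n$, the record before time $T$ agrees with $X$. If a counter is at least $2\Lambda$ at time $T-1$, its next forecast has index at least $\Lambda$, and so it errs by at least $d/2$. That counter is then at most $2/d$ at time $T$. Otherwise, the counter is at most $2\Lambda$ at time $T$. Both counters are therefore reset at every $K\ge\max\{T,2\Lambda,2/d\}$. This threshold does not depend on $n$.

(b) Fix $q\ge1$ and $\theta>0$. Let $\mu$ be the law of $Y_1$, and let $Z$ be its finite set of atoms of mass at least $\theta$. Choose $\sigma\in(0,1)$ so that every interval $I$ of length $2\sigma$ contains at most one point of $Z$ and satisfies $\mu(I\setminus Z)\le\theta$. Such a $\sigma$ exists: otherwise, by tightness, a sequence of shrinking intervals would accumulate at an atom outside $Z$ of mass at least $\theta$.

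Fix $u$, $U$ and one of the two forecasters. Its forecast at time $i$ is some function $F_i(Y_1^{i-1})$. Define a string $y_1^q$ recursively. Let $y_i$ be the point of $Z$ within $\sigma$ of $F_i(y_1^{i-1})$, or $0$ if there is no such point.

Suppose that the first $q$ errors are all less than $\sigma$ and that $Y_1^q\ne y_1^q$. At the first disagreement $i$, the value $Y_i$ lies within $\sigma$ of the fixed number $F_i(y_1^{i-1})$, and it is not in $Z$. For each $i$, this has probability at most $\theta$. So the first $q$ errors are all less than $\sigma$ with probability at most $\alpha_q(Q)+q\theta$.

If one of these errors is at least $\sigma$, the counter is at most $2K$ at every time $K\ge\max\{q,1/\sigma\}$. Adding the bounds for the two forecasters and averaging over $U$ bounds the limit superior by $2\alpha_q(Q)+2q\theta$. Let $\theta\to0$ and then $q\to\infty$. □

*Proof of Theorem 1* Consider the empty prefix for (a), all the prefixes $X_{-n+1}^0$ for (b), and a single fixed prefix for (c). Let $p_K$ be the probability that some prefix under consideration fails to have its counters reset at $K$. Given $\epsilon>0$, use (1) to choose $W\ge1$ with

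$$\Pr\big(D(M_0[Y_{m-j+1}^m],Q)\ge\delta\text{ for some }j\ge W\big)\le\epsilon.$$

This probability does not depend on $m$.

By Lemma 2, for large $m$, the event that $v_m\notin[W,m]$ for some prefix under consideration has probability at most $p_K+\epsilon$. The threshold for $m$ depends only on $Q,K,W,\epsilon$. By Markov's inequality, the conditional probability of this event given the data is less than $1/2$, except on a set of probability at most $2(p_K+\epsilon)$. Off that set, the median $w$ lies in $[W,m]$ for all the prefixes. So the probability of an error of size at least $\delta$ is at most $2p_K+3\epsilon$.

For (a), $p_K=0$. For (b), $p_K\to0$ by Lemma 3(a). For (c), $\limsup_K\sup_up_K\le2\alpha(Q)$ by Lemma 3(b). Let $m\to\infty$, then $K\to\infty$, and then $\epsilon\to0$. □

## Appendix 4: The limits of diligence

The following lemma adapts the absolute continuity argument of Kummerfeld and Danks by conditioning on the infinite past.

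**Lemma 4** *Let $P\ne Q$ be Gaussian models with $\int\log f_P>-\infty$, and let $0<\delta\le D(P,Q)/2$. If $M$ is consistent at $P$, then for independent $X,Y$ with laws $P,Q$ and every $m$,*

$$\lim_{n\to\infty}\Pr\big(D(M[X_1^n,Y_1^m],Q)<\delta\big)=0.$$

*Proof* Given $X_{-\infty}^0$, the vector $X_1^m$ has an everywhere positive density, namely a product of $m$ nondegenerate Normal densities. The vector $Y_1^m$ also has a density. So the law of $(X_{-\infty}^0,Y_1^m)$ is absolutely continuous with respect to that of $X_{-\infty}^m$. By consistency and stationarity, the events $\{D(M[x_{-n+1}^m],Q)<\delta\}$ have probability tending to zero under the second law. They therefore do so under the first. □

*Proof of Theorem 2* Lemma 4 gives (i) ⇒ (ii), and (iii) ⇒ (i) is immediate. Assume (ii). Every model is then predictable and has $\alpha=0$, so Theorem 1 gives all of (iii) except uniform diligence.

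That property asks only for a positive chance of success, which a guess can supply. Modify $M$ so that it outputs $R_l$ whenever $w=0$ and the last observation lies in $[5l,5l+5)$. The proof of Theorem 1 used the outputs only when $w\ge1$, so its conclusions still hold.

Fix $u$ and $U$. The inequality $v_1\ge1$ requires the new observation to lie within $1/2$ of one of the two forecasts. This confines it to a set of Lebesgue measure at most 2. By Fubini's theorem and Markov's inequality, $\{y:w([u,y])\ge1\}$ has measure at most 4. Thus $\Pr(M[u,Y_1]=R_l)$ is at least the minimum of the density of $Y_1$ on $[5l,5l+5]$. This bound is positive and does not depend on $u$. Choosing $l$ with $D(R_l,Q)<\delta$ proves uniform diligence with $m=1$. □

*Proof of Theorem 3* (a) We may assume that $\alpha_m(Q)>0$. Choose a string $y$ of length $m$ with that $Q$-probability. The $P$-probability that a sample ends in $y$ is a positive constant for all sample sizes at least $m$. Consistency at $P$ therefore yields a string $u$ with $D(M[u,y],P)<\delta$. Then $D(M[u,y],Q)\ge\delta$, so this prefix produces an error whenever $Y_1^m=y$.

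(b) Suppose that $M$ has both properties. Let $\mathcal S$ be the complete metric space of even probability densities on $[-\pi,\pi]$, with the $L^1$ distance. Let $P_f$ be the centered Gaussian model with spectral density $f$. Its covariance matrices are nonsingular and continuous in $f$, so each of its finite-dimensional laws is continuous in total variation. In particular, $D(P_f,Q)$ is continuous in $f$. Choose $\delta>0$ so that the open set $O=\{f:D(P_f,Q)>2\delta\}$ is nonempty.

The set $\Pi=\{f:\int\log f=-\infty\}$ is a $G_\delta$, because $\int\log f=\inf_{c>0}\int\log(f+c)$ is upper semicontinuous. It is dense, because we can set any $f$ to zero on a short interval around the origin and renormalize.

With $X$ of law $P_f$ and independent of $Y$, the sets

$$C_{m,j}=\Big\{f:\ \Pr\big(D(M[X_1^n,Y_1^m],Q)<\delta\big)\ge1/j\ \text{ for all }n\Big\}$$

are closed, again by continuity in total variation. By the assumed diligence, they cover $O\cap\Pi$. The Baire category theorem implies that one of them contains a nonempty open subset of $O$.

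Strictly positive trigonometric polynomials are dense in $\mathcal S$: take Fejér means and mix in a small constant. So this $C_{m,j}$ contains such a polynomial $f\in O$. By the Fejér–Riesz factorization, $P_f$ is a moving average of finite order, and hence $M$ is consistent at $P_f$. Since $\int\log f>-\infty$, Lemma 4 contradicts $f\in C_{m,j}$. □
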